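# Confidence regions for semialgebraic stochastic variational inequalities with nonisolated solutions

Claude

*Autonomous unpublished manuscript*

The standard confidence regions for a stochastic variational inequality (SVI) in $\mathbb R^n$ are centered at a sample average approximation (SAA) solution, and their justification requires a locally unique true solution. We ask whether, without uniqueness, such a region still contains *some* true solution. We consider SVIs over polyhedra with smooth semialgebraic data, nondegenerate finite-dimensional noise, and a cellwise error bound that is automatic for affine problems. Coverage is measured by the limiting ratio of the expected number of SAA solutions whose region contains a true solution to the expected number of SAA solutions. This is the ordinary coverage probability when the SAA solution is unique. We prove that the $\chi^2_n$ critical value remains valid if the solution set has dimension at most one, or if the components of the noise are uncorrelated. For every $n\ge3$, it can fail when the solution set has dimension two. An explicit critical value $2n+O(n^{1/3})$, depending only on $n$ and the level, is valid for every problem in the class, and the factor 2 cannot be reduced.

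*Key words:* stochastic variational inequalities; confidence regions; normal map; nonisolated solutions; Kac–Rice formula; weighted polynomial inequalities

*MSC subject classification:* Primary: 90C33; Secondary: 90C15, 62F25

**1. Introduction.** Let $S\subset\mathbb R^n$ be a nonempty convex polyhedron, $O\subset\mathbb R^n$ an open set, and $\xi$ a random vector in $\mathbb R^d$. Let $F:O\times\mathbb R^d\to\mathbb R^n$ have mean $f_0(x)=E[F(x,\xi)]$. The SVI asks for $x\in S\cap O$ with
$$0\in f_0(x)+N_S(x),\tag{1}$$
where $N_S(x)$ is the normal cone. Given independent copies $\xi^1,\dots,\xi^N$ of $\xi$, the SAA problem is
$$0\in f_N(x)+N_S(x),\qquad f_N(x)=N^{-1}\sum_{i=1}^NF(x,\xi^i).\tag{2}$$

Lu and Budhiraja [10] constructed asymptotically exact confidence regions for the normal map formulation of (1), using the $\chi^2_n$ distribution. Lu [9] showed that a single ellipsoid, computed from the derivative of the SAA normal map, can be used instead. Confidence intervals were developed in [7, 11]. These results rest on a regularity condition that makes the true solution locally unique, and [10] singles out nonuniqueness as a case its method does not handle.

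If the true solutions form a continuum, a small region cannot contain all of them. Regions for the whole set can be built by other means [3]. However, someone who has computed an SAA solution may only need to know that a true solution lies near it. We therefore ask whether the usual region still contains some true solution, and, if it does not, by how much it must be enlarged.

The closest earlier result known to us is due to Liu, Bunea and Niles-Weed [8, Corollary 8], following [6]. They construct a region containing some optimal solution of a linear program with a random right-hand side. In that problem the sampling error does not depend on $x$. In (2) it does, and this causes a selection effect: the sample decides where along the solution set the SAA solution falls, and it may favor places where the sampling error is large. Nonstandard limits for Wald statistics without identification are familiar in econometrics [13].

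We determine the worst case of this selection effect to first order in $n$, under Assumptions 3.1 and 3.2 below and without assuming monotonicity. The effect cannot reduce coverage below the nominal level when the solution set has dimension at most one, or when the components of $F$ are uncorrelated. In general it can double the required critical value, and asymptotically it can do no more than that.

The proofs start from the Kac–Rice formula, which Skovgaard [15] used to study the roots of estimating equations. In a Gaussian version of (2), the Kac–Rice density is a Gaussian weight times the mean absolute value of a polynomial of degree at most $n$ in the reciprocal of the noise level. The number $2n$ then arises as the square of the Mhaskar–Rakhmanov–Saff number of that weight [12]. The extremal examples are based on the random trust region problem analyzed by Fyodorov and Le Doussal [4].

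Section 2 recalls the normal map and some semialgebraic geometry. Section 3 states the main results, Section 4 collects the probabilistic tools, and Section 5 proves the coverage guarantees. Section 6 treats affine problems, including the original region of [10], and gives the extremal examples. Two lemmas are proved in the appendices.

Our limits are taken with the problem fixed and $N\to\infty$. The form of $F$ that we allow is narrower than in [10]. We do not determine the best critical value for each intermediate dimension of the solution set, or for the subclass of monotone problems.

All vector norms are Euclidean, and $\Pi_S$ is the projection onto $S$. We write $\chi_n^2$ for a chi-square variable with $n$ degrees of freedom, and $\chi_n^2(\alpha)$ for its upper $\alpha$-quantile.

**2. Preliminaries.**

**2.1 The normal map and normal manifold.** The normal map induced by $f:O\to\mathbb R^n$ is
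$$f_S(z)=f(\Pi_S(z))+z-\Pi_S(z),\qquad z\in\Pi_S^{-1}(O).$$
The projection $\Pi_S$ maps the zeros of $f_S$ bijectively onto the solutions of $0\in f(x)+N_S(x)$, with inverse $x\mapsto x-f(x)$. We call the zeros of $(f_0)_S$ *true solutions* and the zeros of $(f_N)_S$ *SAA solutions*. Whenever a point $z$ is under discussion, $x$ denotes $\Pi_S(z)$.

The normal manifold of $S$ subdivides $\mathbb R^n$ into finitely many $n$-dimensional polyhedra, called $n$-cells [14]. Their faces are called cells. On an $n$-cell $C$ the map $\Pi_S$ is affine, and we denote its linear part by $P_C$.

**2.2 Semialgebraic sets.** A set is semialgebraic if it is a Boolean combination of finitely many polynomial sign conditions. A map is semialgebraic if its graph is. We use the following facts [2].

(i) Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.

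(ii) In a semialgebraic family of sets, the number of connected components is uniformly bounded. In particular, so is the number of isolated points.

(iii) Semialgebraic maps do not increase dimension. A family of $j$-dimensional sets over an $i$-dimensional base has dimension $i+j$. A semialgebraic subset of $\mathbb R^n$ has measure zero exactly when its dimension is less than $n$, and its boundary always has dimension less than $n$.

**3. Main results.** Fix a compact set $X\subset O$ and put $D=\Pi_S^{-1}(X)$. Let $Z$ be the set of true solutions, let $Z_0=Z\cap D$, and let $Z_N$ be the set of SAA solutions in $D$.

**Assumption 3.1** (a) The sets $O$ and $X$ are semialgebraic, $Z_0\neq\emptyset$, and
$$F(x,\xi)=f_0(x)+H(x)\xi,\qquad E\xi=0,\quad E\xi\xi^T=I_d,$$
where $f_0$ and $H$ are semialgebraic and twice continuously differentiable on $O$.

(b) The covariance matrix $\Sigma(x)=H(x)H(x)^T$ is positive definite on $O$.

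Every polynomial map with square integrable random coefficients has the form in (a), after its coefficient vector is centered and standardized.

**Assumption 3.2** There are $\kappa,\epsilon_0>0$ such that, for every $n$-cell $C$,
$$\operatorname{dist}(z,Z\cap C)\le\kappa\|(f_0)_S(z)\|\quad\text{whenever } z\in C\cap D \text{ and } \|(f_0)_S(z)\|\le\epsilon_0 .$$

This assumption holds whenever $f_0$ is affine. If $C$ misses $Z_0$, the residual is bounded away from zero on $C\cap D$ by compactness, and otherwise Hoffman's bound [5] applies. It also holds under the homeomorphism assumption of [10], if $X$ is a small ball around the solution. Some such condition is needed even for unique solutions: for $F(x,\xi)=x^3-\xi$ on $\mathbb R$, the usual Wald statistic converges to $9\chi^2_1$.

For $z\in Z_N$, define the standardized true residual
$$R_N(z)=\sqrt N\,\|\Sigma(x)^{-1/2}(f_0)_S(z)\|.$$
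In the setting of [10], its square is asymptotically equivalent to the statistic (11) of that paper.

To define the region, choose an $n$-cell $C$ containing $z$, by a fixed ordering of the cells. Put $J_N(z)=df_N(x)P_C+I_n-P_C$, and let $\Sigma_N(x)$ be the sample covariance matrix of the vectors $F(x,\xi^i)$. Set
$$\mathcal E_N(z,r)=\Big\{y\in C:\ \|y-z\|\le N^{-1/3},\ \ \sqrt N\,\|\Sigma_N(x)^{-1/2}J_N(z)(y-z)\|\le r\Big\}.\tag{3}$$
This is the ellipsoid of [9] with critical value $r^2$, intersected with a cell and a shrinking ball. Every coverage guarantee for (3) therefore applies also to the whole ellipsoid. We say that $z$ is *missed* if $\mathcal E_N(z,r)\cap Z=\emptyset$.

When applied to SAA solutions, the symbol $\#$ counts only isolated ones.

**Theorem 3.1** *Under Assumption 3.1, $Z_N$ is finite with probability tending to one. There is a finite measure $\mu$ on $[0,\infty)$, with total mass $\nu$ and no atoms in $(0,\infty)$, such that for every $r>0$,*
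$$E\,\#Z_N\to\nu,\qquad E\,\#\{z\in Z_N:R_N(z)>r\}\to\mu(r,\infty).$$
*If Assumption 3.2 also holds, then*
$$E\,\#\{z\in Z_N: z\text{ is missed}\}\to\mu(r,\infty).$$

We call the critical value $r^2$ *valid at level* $\alpha$ if $\mu(r,\infty)\le\alpha\nu$. When $Z_N$ is a singleton with probability tending to one, this says that the asymptotic coverage probability is at least $1-\alpha$. That is the case if $S\subset X$ and $F(\cdot,\xi)$ is almost surely monotone, because the solution set of (2) is then nonempty and convex. In general, validity bounds the limiting probability that any SAA solution in $D$ is missed by $\alpha\nu$.

**Theorem 3.2** *Suppose that Assumption 3.1 and one of the following conditions hold.*

*(a) $\dim Z_0\le1$, or $n\le2$.*

*(b) For some constant invertible matrix $T$, the variables $(TF(x,\xi))_i$ and $(TF(x',\xi))_j$ are uncorrelated for all $i\ne j$ and all $x,x'\in O$.*

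*Then $\mu(r,\infty)\le\nu\operatorname{Prob}\{\chi_n^2>r^2\}$ for every $r>0$. Equality holds if $Z_0$ is finite.*

Condition (b) covers a complementarity problem whose random rows are independent, as in the numerical example of [10]. It places no restriction on the solution set.

For $\alpha\in(0,1)$, define
$$c_n(\alpha)=n(1+\cosh\theta),\qquad\text{where } \theta>0 \text{ solves } \ \sinh\theta-\theta=\frac2n\log\frac1\alpha .\tag{4}$$
For fixed $\alpha$, we have $\theta\sim(12\log(1/\alpha)/n)^{1/3}$ and hence $c_n(\alpha)=2n+O(n^{1/3})$. For $\alpha=0.05$ and $n=10,100$, the values are about 33 and 226. The corresponding chi-square values are about 18 and 124.

**Theorem 3.3** *Under Assumption 3.1, $c_n(\alpha)$ is valid at level $\alpha$.*

Let $c_n^*(\alpha)$ be the infimum of the critical values that are valid at level $\alpha$ for all problems in $\mathbb R^n$ satisfying Assumptions 3.1 and 3.2.

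**Theorem 3.4** *Fix $\alpha\in(0,1)$. The problems in (a) and (c) satisfy Assumptions 3.1 and 3.2.*

*(a) For every $n\ge3$, there is a problem with $\dim Z_0=2$ for which $\chi_n^2(\alpha)$ is not valid.*

*(b) For all sufficiently large $n$,*
$$2n-6\sqrt{n\log n}\le c_n^*(\alpha)\le c_n(\alpha).$$
*In particular, $c_n^*(\alpha)/\chi_n^2(\alpha)\to2$.*

*(c) Fix $\eta\in(0,1/4)$ and let $r^2=(2-4\eta)(n-1)$. There are problems in $\mathbb R^n$, with $F(\cdot,\xi)$ affine and $S$ a polytope, such that*
$$\lim_{n\to\infty}\ \liminf_{N\to\infty}\ \operatorname{Prob}\{Z_N\neq\emptyset\text{ and every }z\in Z_N\text{ is missed}\}=1.$$

**4. Probability background.** Assumption 3.1 is in force from now on. Let $W_N=N^{-1/2}\sum_i\xi^i$, and let $W$ be standard normal in $\mathbb R^d$. The first lemma is a routine strengthening of the central limit theorem.

**Lemma 4.1** *Let $\mathcal A\subset\mathbb R^l\times\mathbb R^d$ be semialgebraic, with sections $\mathcal A_v\subset\mathbb R^d$. Then*
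$$\sup_{v\in\mathbb R^l}\big|\operatorname{Prob}\{W_N\in\mathcal A_v\}-\operatorname{Prob}\{W\in\mathcal A_v\}\big|\to0.$$

*Proof.* By the Skorokhod representation, we may assume that $W_N\to W$ almost surely. Membership in $\mathcal A_v$ is determined by the signs of finitely many polynomials $p_i(v,\cdot)$.

Take any sequence $v_N$. Every subsequence has a further subsequence along which each $p_i(v_N,\cdot)$ either is identically zero or, after multiplication by positive constants, converges to a nonzero polynomial. These limits almost surely do not vanish at $W$. Thus the signs of $p_i(v_N,W_N)$ and $p_i(v_N,W)$ eventually agree, and the claim follows. ∎

Let $L(x)$ be a semialgebraic $C^2$ matrix function with $L\Sigma L^T=I_n$, for instance $\Sigma^{-1/2}$. Define
$$m(z)=L(x)(f_0)_S(z),\qquad Q(z)=L(x)H(x),$$
so that $QQ^T=I_n$. For $s>0$ and $w\in\mathbb R^d$, let
$$Z(s,w)=\{z\in D:\ s\,m(z)+Q(z)w=0\}.$$
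Then $Z_N=Z(\sqrt N,W_N)$ and $R_N=\sqrt N\|m\|$. On $Z(s,w)$ we have
$$s\|m(z)\|=\|Q(z)w\|\le\|w\|.\tag{5}$$
By fact (ii), $\#Z(s,w)\le M$ for a constant $M$. The sets
$$D_\epsilon=\{z\in D:\|m(z)\|\le\epsilon\}$$
are compact, since $z=x-f_0(x)+L(x)^{-1}m(z)$.

Let $D^\circ$ consist of the points that are interior both to $D$ and to an $n$-cell. Then $\dim(D\setminus D^\circ)<n$. For $z\in D^\circ$, define $n\times n$ matrices by
$$A(z)h=dm(z)h-[dQ(z)h]\,Q(z)^Tm(z),\qquad B(z)h=[dQ(z)h]\,\big(I_d-Q(z)^TQ(z)\big)W.$$
The matrix $A(z)$ is deterministic and $B(z)$ is centered Gaussian. *Neither depends on $s$.*

**Lemma 4.2** *For each $s>0$, almost surely $Z(s,W)$ is a finite subset of $D^\circ$ consisting of nondegenerate zeros. For Borel sets $U\subset D$,*
$$E\,\#\big(Z(s,W)\cap U\big)=(2\pi)^{-n/2}\int_Ue^{-s^2\|m(z)\|^2/2}\,E\big|\det(sA(z)+B(z))\big|\,dz.\tag{6}$$

*Proof.* Consider the set of pairs $(z,w)$ with $z\in Z(s,w)$. Its part over $D\setminus D^\circ$ has dimension at most $(n-1)+(d-n)<d$, so it projects to a null set of values $w$. Its part over $D^\circ$ is a $C^2$ manifold of dimension $d$. The values $w$ admitting a degenerate zero are the critical values of its projection to $\mathbb R^d$, and they form a null set by Sard's theorem. The zeros are therefore almost surely isolated, and hence finite in number.

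The Kac–Rice formula [1, Theorem 6.2] applies to a Gaussian $C^1$ field $Y$ with nondegenerate marginals and almost surely no degenerate zeros. It gives the density of the expected number of zeros as
$$p_{Y(z)}(0)\,E\big[\,|\det dY(z)|\ \big|\ Y(z)=0\big].$$
For $Y=sm+QW$, the law of $Y(z)$ is $N(sm(z),I_n)$. Given $Y(z)=0$, the vector $W$ is distributed as $-sQ^Tm+(I_d-Q^TQ)W$. The conditional law of $dY(z)$ is therefore that of $sA+B$. ∎

**5. Methodology.**

**5.1 Asymptotic distribution of the residuals.** Define a measure on $[0,\infty)$ by
$$\mu_s(U)=E\,\#\{z\in Z(s,W):s\|m(z)\|\in U\},$$
and let $\nu_s\le M$ be its total mass.

For fixed $r$ and $w$, the number $\#\{z\in Z(s,w):s\|m(z)\|\le r\}$ is a semialgebraic function of $s$ with finitely many values. It is therefore constant for large $s$. By dominated convergence, $\mu_s[0,r]$ converges for every $r$ as $s\to\infty$. By (5), $\mu_s(r,\infty)\le M\operatorname{Prob}\{\|W\|>r\}$. Hence $\mu_s$ converges weakly to a finite measure $\mu$, and $\nu_s$ converges to its mass $\nu$.

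We study $\mu$ through the function
$$V(r)=\int_{[0,r]}e^{t^2/2}\,\mu(dt).$$
Taking $s=r/\epsilon$ in (6) gives
$$\Gamma_\epsilon(r):=(2\pi)^{-n/2}\int_{D_\epsilon}E\big|\det(r\epsilon^{-1}A+B)\big|\,dz=\int_{[0,r]}e^{t^2/2}\,\mu_{r/\epsilon}(dt).\tag{7}$$
Thus $\Gamma_\epsilon(r)\to V(r)$ as $\epsilon\downarrow0$, whenever $r>0$ is not an atom of $\mu$.

Write $\det(uA(z)+B(z))=\sum_{j=0}^na_j(z)u^j$, and put $k=\min\{\dim Z_0,n-1\}$. The next lemma is proved in Appendix A.

**Lemma 5.1** *For each $j$, the quantity $\epsilon^{-j}\int_{D_\epsilon\setminus Z_0}E|a_j(z)|\,dz$ is bounded for $0<\epsilon\le1$. If $j<n-k$, it tends to zero as $\epsilon\downarrow0$.*

On $Z_0$ we have $m=0$, so $dm=0$ and $A=0$ almost everywhere there. The contribution of $Z_0$ to (7) is therefore a constant $V_0$, which vanishes if $\dim Z_0<n$.

Lemma 5.1 now shows that the functions $\Gamma_\epsilon$ are Lipschitz on bounded intervals, uniformly in $\epsilon\le1$. Consequently the monotone function $V$ is continuous on $(0,\infty)$, and $\mu$ has no atoms there. Moreover, for every $r>0$,
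$$V(r)=V_0+\lim_{\epsilon\downarrow0}\,(2\pi)^{-n/2}\int_{D_\epsilon\setminus Z_0}E\Big|\sum_{j=n-k}^na_j(z)(r/\epsilon)^j\Big|\,dz.\tag{8}$$

**5.2 From residuals to confidence regions.**

**Lemma 5.2** *Suppose that Assumption 3.2 holds, and fix $r>0$. There are random variables $\Delta_N\to0$ in probability such that, with probability tending to one, the following holds for all $z\in Z_N$: the point $z$ is missed if $R_N(z)>r+\Delta_N$, and it is not missed if $R_N(z)\le r-\Delta_N$.*

*Proof.* All estimates below are uniform over $z\in Z_N$. Let $C$ be the cell used in (3). By (5), $(f_0)_S(z)=O_p(N^{-1/2})$. Assumption 3.2 then shows that, with probability tending to one, $Z\cap C$ contains a point within distance $N^{-1/3}$ of $z$.

Let $y$ be any such point. Since $\Pi_S$ is affine on $C$, Taylor's formula gives
$$-(f_0)_S(z)=\big(df_0(x)P_C+I_n-P_C\big)(y-z)+O(N^{-2/3}).$$
Also, $df_N-df_0=O_p(N^{-1/2})$ and $\Sigma_N-\Sigma=o_p(1)$, uniformly on $X$. It follows that
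$$\sqrt N\,\|\Sigma_N(x)^{-1/2}J_N(z)(y-z)\|=R_N(z)+o_p(1),$$
uniformly in $z$ and $y$. ∎

*Proof of Theorem 3.1.* The set of pairs $(s,w)$ for which $Z(s,w)$ is infinite is semialgebraic. So are the sets on which the counts in Section 5.1 take specified values in $\{0,\dots,M\}$. Lemmas 4.1 and 4.2 give $\operatorname{Prob}\{Z_N\text{ is infinite}\}\to0$. They also give
$$E\,\#Z_N=\nu_{\sqrt N}+o(1),\qquad E\,\#\{z\in Z_N:R_N(z)>r\}=\mu_{\sqrt N}(r,\infty)+o(1).$$
Section 5.1 identifies the limits. The last assertion follows from Lemma 5.2, because the counts are bounded by $M$ and $\mu$ has no atom at $r$. ∎

**5.3 Validity of the chi-square critical value.** We use the following standard observation. If $\psi$ is convex and $Y$ is a centered random vector, then $u\mapsto E\psi(y+uY)$ is nondecreasing on $[0,\infty)$. Indeed, it is convex and, by Jensen's inequality, minimized at zero.

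*Proof of Theorem 3.2.* We first show that $V(r)/r^n$ is nonincreasing.

Under (a), we have $k\le1$, so we may keep just the terms $j=n$ and $j=n-1$ in (8). After division by $r^n$, the integrand becomes
$$\epsilon^{-n}E\,|a_n+(\epsilon/r)a_{n-1}|.$$
Here $a_n=\det A$ is deterministic, while $a_{n-1}$ is linear in $B$ and hence centered. The integrand is thus nonincreasing in $r$. So is $V_0/r^n$.

Under (b), the matrix $T\Sigma T^T$ is diagonal. Choose $L=(T\Sigma T^T)^{-1/2}T$; the measure $\mu$ does not depend on this choice. Let $E_i\subset\mathbb R^d$ be the span of the $i$th rows of $TH(x)$, $x\in O$. These subspaces are mutually orthogonal. The $i$th row of $Q(z)$ and its derivatives lie in $E_i$, and $I_d-Q^TQ$ maps $E_i$ into itself.

The $i$th row of $B(z)$ therefore depends only on the projection of $W$ onto $E_i$. Hence the rows of $B(z)$ are independent and centered. Since $|\det|$ is convex in each row, we may apply the observation one row at a time. It shows that $E|\det(A+(\epsilon/r)B)|$ is nonincreasing in $r$. By (7), so is $\Gamma_\epsilon(r)/r^n$, and the claim follows by taking limits.

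Now fix $r>0$. Fubini's theorem gives
$$\mu[0,r]=\int_0^\infty te^{-t^2/2}\,V(\min\{t,r\})\,dt,\qquad \mu(r,\infty)=\int_r^\infty te^{-t^2/2}\big(V(t)-V(r)\big)\,dt.\tag{9}$$
Put $\beta=V(r)/r^n$. Then $V(t)\ge\beta t^n$ for $t\le r$, and $V(t)\le\beta t^n$ for $t\ge r$. The function $\beta t^n$ corresponds to the measure
$$\mu^*(dt)=\beta nt^{n-1}e^{-t^2/2}\,dt,$$
which is a multiple of the law of $(\chi_n^2)^{1/2}$. By (9), $\mu[0,r]\ge\mu^*[0,r]$ and $\mu(r,\infty)\le\mu^*(r,\infty)$. Hence
$$\mu(r,\infty)\operatorname{Prob}\{\chi_n^2\le r^2\}\le\mu[0,r]\operatorname{Prob}\{\chi_n^2>r^2\},$$
which is the asserted inequality.

If $Z_0$ is finite, then $k=0$ and $V_0=0$. Equation (8) shows that $V(r)$ is a multiple of $r^n$, so $\mu=\mu^*$. ∎

**5.4 A universal critical value.** The next lemma is a form of the Mhaskar–Saff inequality [12] for the Gaussian weight. Appendix B gives a short proof.

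**Lemma 5.3** *Let $r=\sqrt{c_n(\alpha)}$. There is an atomless probability measure $\omega$ on $[-\sqrt{2n},\sqrt{2n}]$ such that every polynomial $p$ of degree at most $n$ satisfies*
$$|p(r)|\,e^{-r^2/2}\le\alpha\int|p(u)|\,e^{-u^2/2}\,\omega(du).$$

*Proof of Theorem 3.3.* Let $r=\sqrt{c_n(\alpha)}$. Fix $s>0$ and $z\in D^\circ$ with $s\|m(z)\|>r$. For each value of $W$, apply Lemma 5.3 to
$$p(u)=\det\big((su/r)A(z)+B(z)\big).$$
For $u$ in the support of $\omega$, put $s_u=s|u|/r$. Since $|u|<r$,
$$r^2-u^2\le(1-u^2/r^2)\,s^2\|m\|^2=(s^2-s_u^2)\|m\|^2.$$
Since $B$ and $-B$ have the same law, $E|p(u)|=E|\det(s_uA+B)|$. It follows that
$$e^{-s^2\|m\|^2/2}\,E|\det(sA+B)|\le\alpha\int e^{-s_u^2\|m\|^2/2}\,E|\det(s_uA+B)|\,\omega(du).$$

Up to the factor $(2\pi)^{-n/2}$, the integrand on the right is the density (6) with $s_u$ in place of $s$. Integrate over $\{z\in D:s\|m(z)\|>r\}$, and enlarge the domain to $D$ on the right. This gives
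$$\mu_s(r,\infty)\le\alpha\int\nu_{s|u|/r}\,\omega(du).\tag{10}$$
As $s\to\infty$, the integrand in (10) is bounded by $M$ and tends to $\nu$ for every $u\ne0$. Hence $\mu(r,\infty)\le\alpha\nu$. ∎

Inequality (10) is nonasymptotic, and its constant does not depend on $f_0$, $H$ or $S$. It bounds the expected number of Gaussian SAA solutions with large residual by the expected number of solutions at higher noise levels.

**6. Affine problems and extremal examples.**

**6.1 Specialization to affine problems.** The region of [10] uses the map
$$\Phi_N(z)=df_N(x)\Lambda_N(z)+I_n-\Lambda_N(z).$$
Here $\Lambda_N(z)$ is a weighted average of the B-derivatives of $\Pi_S$ on the cells within distance $1/g(N)$ of $z$. We take $g(N)=N^{1/3}$.

Let $\gamma(y)>0$ be the distance from $y$ to the union of the cells that do not contain it. The proof of [10, Theorem 5.3] establishes the following deterministic estimate, with $\kappa_S$ depending only on $S$. If $g(N)\ge\max\{1,2/\gamma(y)\}$ and $\|z-y\|<1/(2g(N))$, then
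$$\|\Lambda_N(z)(h)-d\Pi_S(y)(h)\|\le\kappa_S\|h\|/g(N)\qquad\text{for all }h.\tag{11}$$
Define
$$\mathcal L_N(z,r)=\big\{y:\ \|y-z\|\le N^{-1/3},\ \ \sqrt N\,\|\Sigma_N(x)^{-1/2}\Phi_N(z)(z-y)\|\le r\big\}.$$
This is the region (14) of [10], intersected with a shrinking ball.

**Proposition 6.1** *Suppose that Assumption 3.1 holds and that $f_0$ and $H$ are affine. Then, for every $r>0$,*
$$\limsup_{N\to\infty}E\,\#\{z\in Z_N:\mathcal L_N(z,r)\cap Z=\emptyset\}\le\mu(r,\infty).$$

*Proof.* For almost every $w$, Lemma 4.2 shows that $Z(s,w)$ consists of nondegenerate zeros in $D^\circ$ for all positive integers $s$. By fact (i), the same then holds for all large real $s$.

On each $n$-cell, the equation $s(f_0)_S(z)+H(x)w=0$ is a linear system in $z$ whose coefficients are affine in $s$. Its nondegenerate solution is a rational function of $s$. If this function belongs to $Z(s,w)$ for arbitrarily large $s$, then (5) and the compactness of $D_1$ show that it has the form $y+O(1/s)$ with $y\in Z_0$.

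Let $\mathcal G(s,K)$ be the set of $w$ for which every $z\in Z(s,w)$ has a point $y\in Z_0$ satisfying
$$\|z-y\|\le K/s,\qquad\gamma(y)\ge1/K.$$
These sets form a semialgebraic family. The preceding paragraph, Fatou's lemma and Lemma 4.1 give
$$\lim_{K\to\infty}\liminf_{N\to\infty}\operatorname{Prob}\{W_N\in\mathcal G(\sqrt N,K)\}=1.$$

Fix $K$, and work on this event with $N$ large. Every $n$-cell containing $z$ also contains the associated point $y$, so $\Pi_S(z)-\Pi_S(y)=d\Pi_S(y)(z-y)$. By (11) and $df_N-df_0=O_p(N^{-1/2})$,
$$\Phi_N(z)(z-y)=(f_0)_S(z)+O_p(N^{-5/6}).$$
Thus $y\in\mathcal L_N(z,r)$ whenever $R_N(z)\le r-o_p(1)$. Apply Theorem 3.1 and let $K\to\infty$. ∎

For affine problems, therefore, the original region of [10] inherits the upper bounds of Theorems 3.2 and 3.3, although it was designed for locally unique solutions.

For a linear complementarity problem, each orthant contains at most one nondegenerate zero in its interior, so $\nu\le2^n$. With the critical value $c_n(2^{-n}\alpha)$, the regions around *all* SAA solutions in $D$ then contain true solutions, with asymptotic probability at least $1-\alpha$. By (4), this critical value is about $4.44\,n$ for large $n$.

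**6.2 A sphere of solutions.** Let $n\ge2$. Let $G$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent centered normal variables, with variance 2 on the diagonal and 1 elsewhere. Let $b\sim N(0,I_n)$ be independent of $G$, and let $\xi$ list the standardized independent entries of $(G,b)$. For $\eta>0$, take
$$F(x,\xi)=(\|x\|^2-1)x-Gx-\sqrt\eta\,b,\qquad S=O=\mathbb R^n,\qquad X=\{1/2\le\|x\|\le2\}.\tag{12}$$
Then $Z_0$ is the unit sphere and $\Sigma(x)=(\|x\|^2+\eta)I_n+xx^T$. Both assumptions hold.

Identify $W$ with $(G,b)$. The points of $Z(s,W)$ are the points $x\in X$ for which, with some $\lambda\in\mathbb R$,
$$Gx+\sqrt\eta\,b=\lambda x,\qquad\|x\|^2=1+\lambda/s.$$
At such a point,
$$s^2\|m(x)\|^2=\frac{\lambda^2\|x\|^2}{2\|x\|^2+\eta},$$
and $\lambda$ is bounded independently of $s$. By Sard's theorem, the solutions of
$$Gu+\sqrt\eta\,b=\lambda u,\qquad\|u\|=1\tag{13}$$
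are almost surely nondegenerate. The implicit function theorem shows that, as $s\to\infty$, the points of $Z(s,W)$ correspond bijectively to the solutions of (13) and converge to them. Hence $\mu$ is the mean counting measure of $|\lambda|/\sqrt{2+\eta}$ over the solutions of (13). These solutions are the critical points of a smooth function on the sphere, so $\nu\ge2$.

The mean density of $\lambda$ is known; see [4, Section 3]. We recall the computation. At $u=e_n$, the tangential part of $Gu+\sqrt\eta\,b$ is $N(0,(1+\eta)I_{n-1})$, and its normal component $\lambda$ is $N(0,2+\eta)$. The derivative of the tangential part is $G'-\lambda I_{n-1}$, where $G'$ is the leading $(n-1)\times(n-1)$ block of $G$. The tangential part, $\lambda$ and $G'$ are independent. By rotation invariance and the Kac–Rice formula, the mean density is
$$\rho_\eta(\lambda)=K_n(1+\eta)^{-(n-1)/2}(2+\eta)^{-1/2}\,e^{-\lambda^2/(2(2+\eta))}\,E|\det(\lambda I_{n-1}-G')|,\tag{14}$$
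where $K_n$ depends only on $n$. The formula also holds for $\eta=0$. In that case (13) describes the unit eigenvectors of $G$, so $\int\rho_0=2n$.

*Proof of Theorem 3.4(a).* First take $n=3$ and put $\sigma=(2+\eta)^{-1/2}$. By (14), $\mu$ has a density proportional to $e^{-t^2/2}E|\det(tI_2-\sigma G')|$ on $(0,\infty)$. We have
$$E\det(tI_2-\sigma G')=t^2-\sigma^2.$$
The integral over $t\in\mathbb R$ of the negative part of this determinant is $\sigma^3\delta^3/6$, where $\delta$ is the gap between the eigenvalues of $G'$. As $\sigma\to0$, it follows that
$$\frac{\mu(dt)}{\nu}=\sqrt{\frac2\pi}\;\frac{t^2-\sigma^2}{1-\sigma^2}\,e^{-t^2/2}\,dt+O(\sigma^3)$$
in total variation.

For $n>3$, append to $F$ the components $x_i-\xi_i'$, $i=4,\dots,n$, with new independent standard normal variables $\xi_i'$. Replace $X$ by $X\times[-1,1]^{n-3}$. The solution set remains two-dimensional, and each limiting squared residual increases by an independent $\chi^2_{n-3}$ variable.

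For every $n\ge3$ and $r^2=\chi_n^2(\alpha)$, we thus obtain
$$\frac{\mu(r,\infty)}\nu=\alpha+\sigma^2\big(\alpha-\operatorname{Prob}\{\chi^2_{n-2}>r^2\}\big)+O(\sigma^3).$$
The coefficient of $\sigma^2$ is positive, so the ratio exceeds $\alpha$ for large $\eta$. ∎

*Proof of Theorem 3.4(b).* The upper bound is Theorem 3.3. For the lower bound, let $0<\eta<1/4$ and $r^2=(2-4\eta)(n-1)$. If $\lambda^2\le(2+\eta)r^2$, then (14) and the inequality $\log(1+\eta)\ge\eta-\eta^2/2$ give
$$\frac{\rho_\eta(\lambda)}{\rho_0(\lambda)}\le(1+\eta)^{-(n-1)/2}e^{\eta r^2/4}\le e^{-3(n-1)\eta^2/4}.$$
Consequently, for problem (12),
$$\mu[0,r]\le2n\,e^{-3(n-1)\eta^2/4}.\tag{15}$$
Choose $\eta=\frac54\sqrt{(\log n)/n}$. The right side of (15) then tends to zero, while $\nu\ge2$. Thus $r^2$ is not valid for large $n$, and neither is any smaller value. Finally, $r^2\ge2n-6\sqrt{n\log n}$ for large $n$. ∎

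**Remark 6.1** For $\alpha<1/2$, the lower bound in (b) also applies to the untruncated ellipsoid of [9]. Consider an SAA solution $x$ of (12), with multiplier $\lambda$. For $\|y\|=1$ we have $2x^T(x-y)=\lambda/\sqrt N+\|x-y\|^2$. Hence, uniformly in such $y$,
$$\sqrt N\,x^TJ_N(x)(x-y)=\|x\|^2\big(\lambda+\sqrt N\|x-y\|^2\big)+O_p\big(N^{-1/2}+\|x-y\|\big)\ge\lambda-o_p(1).$$
For the remaining true solution $y=0$, the left side tends to infinity. Since $x^T\Sigma_N(x)x\to2+\eta$ in probability, the Cauchy–Schwarz inequality shows that the whole ellipsoid misses $Z$ whenever $\lambda>r\sqrt{2+\eta}+o_p(1)$. As $\rho_\eta$ is even, these solutions account for half of $\mu(r,\infty)$.

**6.3 An affine example.** We keep $G$ and $b$ from Section 6.2.

*Proof of Theorem 3.4(c).* Take $F(x,\xi)=-Gx-\sqrt\eta\,b$ and $O=\mathbb R^n$, and let $X$ be the closed unit ball. For a compact convex set $S\subset X$, define
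$$\operatorname{Sol}(S)=\{x\in S:Gx+\sqrt\eta\,b\in N_S(x)\},\qquad R(x)=\|\Sigma(x)^{-1/2}(Gx+\sqrt\eta\,b)\|.$$
The set $\operatorname{Sol}(S)$ is nonempty and compact, and $R$ is continuous. If $S$ is a polytope, both assumptions hold. Since $f_0=0$ and $\xi$ is Gaussian, $\min_{Z_N}R_N$ has the same law as $\min_{\operatorname{Sol}(S)}R$ for every $N$.

We first show that $\operatorname{Prob}\{\min_{\operatorname{Sol}(X)}R>r\}\to1$ as $n\to\infty$. Let $\mathcal B$ be the event that (13) has a solution with $|\lambda|\le r\sqrt{2+\eta}$. Its probability is at most the right side of (15), which tends to zero. Outside $\mathcal B$, every boundary point of $X$ in $\operatorname{Sol}(X)$ has $R>r$.

Suppose that $\operatorname{Sol}(X)$ has a point in the interior of $X$. Then, almost surely, the function
$$\lambda\mapsto\sqrt\eta\,\|(\lambda I_n-G)^{-1}b\|$$
is less than one at zero and tends to infinity at the eigenvalue $\lambda_1$ of $G$ nearest zero. It therefore equals one somewhere in between, which gives a solution of (13) with $|\lambda|<|\lambda_1|$. Outside $\mathcal B$, this forces
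$$\operatorname{tr}G^2\ge n\lambda_1^2>2nr^2\ge2n(n-1).$$
Since $n^{-2}\operatorname{tr}G^2\to1$ in probability, this event has probability tending to zero. The claim follows.

Now fix $n$, and let polytopes $S_j\subset X$ converge to $X$ in Hausdorff distance. Every accumulation point of a sequence $x_j\in\operatorname{Sol}(S_j)$ belongs to $\operatorname{Sol}(X)$. By continuity of $R$ and Fatou's lemma, some $j$ satisfies
$$\operatorname{Prob}\Big\{\min_{\operatorname{Sol}(S_j)}R>r\Big\}\ge\operatorname{Prob}\Big\{\min_{\operatorname{Sol}(X)}R>r\Big\}-\frac1n.$$
Take $S=S_j$ and apply Lemma 5.2. ∎

**Appendix A. Proof of Lemma 5.1.** For a matrix $Y$, let $|Y|_i$ be the sum of the absolute values of its $i\times i$ minors, with $|Y|_0=1$. On $D_1\cap D^\circ$, the derivative $dQ$ is bounded. Thus $B$ has uniformly bounded moments of each order, and $A-dm=O(\epsilon)$ on $D_\epsilon$. Expanding determinants gives a constant $K$ such that
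$$\epsilon^{-j}E|a_j|\le K\sum_{i=0}^j\epsilon^{-i}|dm|_i\qquad\text{almost everywhere on }D_\epsilon,\quad0<\epsilon\le1.$$
It suffices to show that $\epsilon^{-i}\int_{D_\epsilon\setminus Z_0}|dm|_i\,dz$ is bounded, and that it tends to zero when $i<n-k$.

For $i=0$, both statements hold because the bounded sets $D_\epsilon\setminus Z_0$ decrease to the empty set.

For $i\ge1$, fix index sets $I,J$ of size $i$. Let $\pi(z)$ be the vector of coordinates of $z$ outside $J$, and consider the map $z\mapsto(m_I(z),\pi(z))$ on $D^\circ$. Its Jacobian determinant is $\pm\det(\partial m_I/\partial z_J)$. Points where this determinant is nonzero are isolated in their fibers. By fact (ii), each fiber contains at most a fixed number $M'$ of them. The area formula gives
$$\int_{D_\epsilon}\Big|\det\frac{\partial m_I}{\partial z_J}\Big|\,dz\le M'(2\epsilon)^i\operatorname{vol}_{n-i}\big(\pi(D_\epsilon)\big),$$
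where $\operatorname{vol}_0$ is counting measure. This proves boundedness.

The compact sets $\pi(D_\epsilon)$ decrease to $\pi(Z_0)$. If $1\le i<n-k$, then $k\le n-2$, so $\dim Z_0=k<n-i$. Hence $\operatorname{vol}_{n-i}(\pi(D_\epsilon))\to0$. ∎

**Appendix B. Proof of Lemma 5.3.** Since $\deg p\le n$, the function
$$q(\zeta)=\zeta^n\,p\Big(\sqrt{n/2}\,(\zeta+\zeta^{-1})\Big)\,e^{-n(1+\zeta^2)/2}$$
extends to an entire function. For $\zeta=e^{i\varphi}$ and $u=\sqrt{2n}\cos\varphi$, we have
$$|q(\zeta)|=|p(u)|\,e^{-u^2/2}.$$
Let $\theta$ be as in (4), and put $\zeta_0=e^{-\theta/2}$. Then $\sqrt{n/2}\,(\zeta_0+\zeta_0^{-1})=r$ and
$$|q(\zeta_0)|=|p(r)|\,e^{-r^2/2}\,e^{n(\sinh\theta-\theta)/2}=\alpha^{-1}|p(r)|\,e^{-r^2/2}.$$
By the Poisson formula, $|q(\zeta_0)|$ is at most the integral of $|q|$ against the Poisson measure of $\zeta_0$ on the unit circle. Let $\omega$ be the image of that measure under $e^{i\varphi}\mapsto\sqrt{2n}\cos\varphi$. ∎
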